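\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{The Minimax Regret of Bandit Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A player repeatedly selects a vector with $m$ ones from a known subset of $\{0,1\}^d$, pays a linear loss chosen by an adversary, and sees only the amount paid. For $m\le d/2$, the best known upper and lower bounds on the minimax regret over $n$ rounds differ by a factor $\sqrt{\log(d/m)}$. We close this gap by showing that every action set admits a strategy with regret $O(m^{3/2}\sqrt{dn})$. The minimax regret is thereby determined, up to a numerical constant, for all $m$, $d$ and $n$. The proof uses a new potential, obtained by cutting the actions into blocks so as to minimize a truncated entropy. Its curvature comes from a bound, free of logarithmic factors, on the number of small eigenvalues of the second moment matrix of a spread random set.
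\end{abstract}

\section{Introduction.}

We study online combinatorial optimization as formulated by Audibert, Bubeck, and Lugosi \cite{ABL14}. A set $\cA\subset\{0,1\}^d$ is given, all of whose elements have $m$ ones. In round $t=1,\ldots,n$, a player draws an action $a_t\in\cA$ while an adversary fixes a vector $z_t\in[0,1]^d$. The adversary may react to earlier rounds, but not to the current draw. The player pays $a_t^Tz_t$, and her performance is measured by the regret\footnote{This quantity is also called the pseudo-regret. For a loss sequence fixed in advance, it is the expected regret against the best action in hindsight.}
\[
R_n=\E\sum_{t=1}^n a_t^Tz_t-\min_{a\in\cA}\E\sum_{t=1}^n a^Tz_t .
\]
The difficulty of the game depends on what the player is told after each round. She sees $z_t$ under \emph{full information}, the coordinates of $z_t$ selected by $a_t$ under \emph{semi-bandit} feedback, and the single number $a_t^Tz_t$ under \emph{bandit} feedback. The optimal order of the regret is known in the first two models. This paper determines it in the third.

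\subsection{Motivating examples.}
Bandit feedback is the appropriate model whenever only a total can be measured.
\begin{itemize}
\item \textbf{Subsets and rankings.} A shop displays $m$ products, possibly in ordered positions, and records its revenue without being able to attribute it to individual products.
\item \textbf{Routing.} A sender chooses a path of $m$ links in a network with $d$ links, and measures the end-to-end delay.
\item \textbf{Parallel games.} A player takes part in $m$ bandit problems with $d/m$ arms each, and learns the sum of her $m$ losses.
\end{itemize}
Our upper bound makes no structural assumption on $\cA$. It therefore covers these examples, as well as their variants with arbitrary side constraints.

\subsection{Previous work.}
In this discussion we take $m\le d/2$ and $n$ large.
\begin{itemize}
\item \textbf{Full information and semi-bandit.} The full information rate $m\sqrt{n\log(d/m)}$ is due to Koolen, Warmuth, and Kivinen \cite{KWK10}. For $m=1$, Audibert and Bubeck \cite{AB10} removed the logarithm from the multi-armed bandit bound with their INF strategy. Audibert, Bubeck, and Lugosi \cite{ABL14} recast INF as mirror descent and obtained the optimal semi-bandit rate $\sqrt{mdn}$ for all $m$.
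\item \textbf{Bandit upper bounds.} Following Dani, Hayes, and Kakade \cite{DHK08} and Cesa-Bianchi and Lugosi \cite{CL12}, Bubeck, Cesa-Bianchi, and Kakade \cite{BCK12} proved a bound of order $m^{3/2}\sqrt{dn\log(d/m)}$ for exponential weights with a suitable exploration distribution.
\item \textbf{Bandit lower bounds.} A lower bound of order $m\sqrt{dn}$ was proved in \cite{ABL14} and conjectured to be tight. Cohen, Hazan, and Koren \cite{CHK17} refuted the conjecture with a bound of order $m^{3/2}\sqrt{dn/\log n}$, which Ito et al.\ \cite{Ito19} raised to $m^{3/2}\sqrt{dn}$. To our knowledge the remaining gap had not been narrowed. Cesa-Bianchi and Papini \cite[Table 1]{CP26} record it in October 2026, even for the set of all $m$-subsets.
\item \textbf{Realized regret.} Bacchiocchi, Cesari, and Colomboni \cite{BCC26} showed for $m$-subsets that the factor $\sqrt{\log(d/m)}$ is necessary when the adversary is adaptive and the comparator is selected after the game. Their result concerns a stronger notion than $R_n$, and shows that our bound cannot be extended to that notion.
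\end{itemize}

\subsection{Contribution and contents of the paper.}
Let
\[
V_n(m,d)=\max_{\cA}\ \inf_{\text{strategies}}\ \sup_{\text{adversaries}}R_n ,
\]
where the strategies use bandit feedback and $\cA$ ranges over the nonempty sets of vectors in $\{0,1\}^d$ with $m$ ones. Our main result is the following.

\begin{theorem}\label{th:main}
There are numerical constants $c,C>0$ such that, for all $n\ge1$ and $1\le m<d$, with $\bar m=\min(m,d-m)$,
\[
c\,\min\big(\bar m n,\ m\sqrt{\bar m dn}\big)\le V_n(m,d)\le C\,\min\big(\bar m n,\ m\sqrt{\bar m dn}\big).
\]
In particular, $V_n(m,d)$ is of order $m^{3/2}\sqrt{dn}$ when $m\le d/2$ and $n\ge md$.
\end{theorem}

The new part is the upper bound, see Table \ref{table:1}. The lower bound is that of \cite{Ito19} when $m\le d/2$ and $n$ is at least of order $dm^{3/2}$. We include a short proof of it in order to cover all values of the parameters.

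\begin{table}[t]
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{c|c|c|c}
 & Full information & Semi-bandit & Bandit\\ \hline
Lower bound & $m\sqrt{n\log\frac dm}$ & $\sqrt{mdn}$ & $m^{3/2}\sqrt{dn}$\\ \hline
Earlier upper bound & $m\sqrt{n\log\frac dm}$ & $\sqrt{mdn}$ & $m^{3/2}\sqrt{dn\log\frac dm}$\\ \hline
New upper bound & & & $\mathbf{m^{3/2}\sqrt{dn}}$
\end{tabular}
\end{center}
\caption{Order of the minimax regret for $m\le d/2$ and large $n$.}
\label{table:1}
\end{table}

We pass to a Bayesian problem by the minimax theorem, as Bubeck, Dekel, Koren, and Peres \cite{BDKP15} do. We then apply the information ratio argument of Russo and Van Roy \cite{RV16}, with a general potential in place of the entropy, as in Lattimore and Szepesv\'ari \cite{LS19}. Our contribution to this scheme is the potential, together with the eigenvalue bound (Theorem \ref{th:spectral}) needed to analyze it.

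Section \ref{sec:pot} constructs the potential and establishes its curvature. Section \ref{sec:bandit} derives the regret bound. The Appendix contains the proofs of the eigenvalue bound and of the lower bound. Throughout, $C$ denotes a numerical constant whose value may change between occurrences.

\section{The block potential.}\label{sec:pot}
In this section we only assume that $\|a\|_1\le m$ for all $a\in\cA$.

When actions are drawn from a distribution $p$, the information carried by bandit feedback is governed by the matrix $M=\E_{a\sim p}\,aa^T$. The semi-bandit potentials of \cite{ABL14} are sums over coordinates, so their curvature is matched to the diagonal of $M$. But $M$ can be far smaller than its diagonal in many directions. This happens, for instance, when the coordinates form pairs that are nearly always played together. Our remedy is to treat such groups as single coordinates, and to let the potential select the groups.

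\subsection{Splitting actions into blocks.}
For a real number $N>0$, let
\[
\phi_N(x)=\begin{cases} x\log\dfrac{e}{Nx}&\text{if }0\le x\le 1/N,\\[2mm] 1/N&\text{if }x\ge1/N,\end{cases}
\]
with $\phi_N(0)=0$. This function is nonnegative and concave, and hence subadditive. Its tangent at $\rho/N$ gives
\begin{equation}\label{eq:tangent}
\phi_N(x)\le x\log\frac1\rho+\frac\rho N\qquad\text{for all }x\ge0\text{ and }\rho\in(0,1].
\end{equation}

\begin{definition}
A \emph{block} is a nonempty subset of $\{1,\ldots,d\}$. A \emph{splitting} $\pi$ assigns to each $a\in\cA$ a partition $\pi(a)$ of its support into blocks. For a distribution $p$ on $\cA$, the frequency of a block $u$ is $x_u(p,\pi)=\P_{a\sim p}(u\in\pi(a))$. We define
\[
\Phi_N(p)=\min_\pi\sum_u\phi_N\big(x_u(p,\pi)\big).
\]
\end{definition}

Note that the frequencies sum to at most $m$. The next lemma shows that, in an optimal splitting, rare blocks seldom occur together.

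\begin{lemma}\label{lem:spread}
\begin{itemize}
\item[(i)] If $Nm\le d$, then $0\le\Phi_N(p)\le m\log\frac{ed}{Nm}$.
\item[(ii)] Let $\pi$ attain the minimum in $\Phi_N(p)$, let $x_u=x_u(p,\pi)$, and let $U=\{u:0<x_u\le\frac1{2N}\}$. For $a\sim p$, the random set $X=\pi(a)\cap U$ satisfies
\begin{equation}\label{eq:spread}
\P(S\subset X)\le e\,N^{|S|-1}\prod_{u\in S}x_u\qquad\text{for all }S\subset U\text{ with }|S|\ge2 .
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
For (i), split every action into singletons and apply \eqref{eq:tangent} with $\rho=Nm/d$.

For (ii), let $y=\P(S\subset X)$, which we may assume positive, and let $\rho=e\prod_{u\in S}(Nx_u)\le e/4$. Modify $\pi$ by replacing the blocks of $S$ by their union in every partition that contains all of them. The frequency of each $u\in S$ drops by $y$, and that of the union rises by $y$. By concavity, subadditivity and \eqref{eq:tangent}, the objective changes by at most
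\[
-y\sum_{u\in S}\log\frac1{Nx_u}+\phi_N(y)\le-y\log\frac e\rho+y\log\frac1\rho+\frac\rho N=\frac\rho N-y .
\]
Since $\pi$ is optimal, $y\le\rho/N$.
\end{proof}

Inequality \eqref{eq:spread} is a weighted spread condition, of the kind used by Talagrand \cite{Tal10} and by Alweiss, Lovett, Wu, and Zhang \cite{ALWZ21}. The latter also reach such a condition by extracting overly frequent subsets. Merging frequent groups into new symbols is familiar from dictionary compression, see Gage \cite{Gag94}. We need the following consequence of \eqref{eq:spread}.

\begin{theorem}\label{th:spectral}
There is a numerical constant $K_0$ with the following property. Let $X$ be a random subset of a finite set $U$, with $x_u=\P(u\in X)>0$, and suppose that \eqref{eq:spread} holds for some $N>0$. Then $\R^U$ has a subspace of codimension at most $K_0N\,\E|X|$ on which
\[
\E\Big(\sum_{u\in X}f_u\Big)^2\ge\frac14\sum_{u\in U}x_uf_u^2 .
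\]
\end{theorem}

Appendix \ref{app:spectral} gives the proof. If $|X|\le m$, the case $|S|=2$ of \eqref{eq:spread} and a Frobenius norm estimate give codimension $O(Nm^2)$. That weaker bound would leave a factor $\sqrt{\log m}$ in the regret. To reach $O(Nm)$ we use sets $S$ of all sizes.

\subsection{Curvature of the potential.}
Let $K=K_0+2$. We shall see that $\Phi_N$ is strongly concave in all but $KNm$ directions. Decreasing $N$ reduces the number of exceptional directions, at a logarithmic cost in the range. We therefore combine all scales and set
\[
\Phi=\sum_{k\ge1}2^{-k}\,\Phi_{N_k},\qquad N_k=\frac{d}{4^kKm}.
\]
By Lemma \ref{lem:spread}(i),
\begin{equation}\label{eq:range}
0\le\Phi\le m\sum_{k\ge1}2^{-k}\log(4^keK)=m\log(16eK).
\end{equation}

\begin{theorem}\label{th:curv}
Let $p$ be a distribution on $\cA$, let $M=\E_{a\sim p}\,aa^T$, and let $V$ be the range of $M$. There is a positive definite operator $H$ on $V$, with $\tr H^{-1}\le4d$, such that the following holds. If $p'$ is a random distribution on $\cA$ with $\E p'=p$ and $p'\le2p$, and if $\Delta=\sum_a(p'(a)-p(a))\,a$, then
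\[
\Phi(p)-\E\,\Phi(p')\ge\frac1{16}\,\E\big\|H^{1/2}M^{-1/2}\Delta\big\|^2 .
\]
Here $\Delta\in V$, and $M$ is inverted on $V$.
\end{theorem}

\begin{proof}
Fix $N$, take $\pi$, $x_u$, $U$ and $X$ as in Lemma \ref{lem:spread}(ii), and let $x'_u=x_u(p',\pi)$. Then $\E x'_u=x_u$. For $u\in U$ we have $x'_u\le2x_u\le1/N$, and $\phi_N''\le-1/(2x_u)$ on $(0,2x_u)$. Bound $\Phi_N(p')$ from above by using the splitting $\pi$. Taylor's formula for the blocks in $U$, and Jensen's inequality for the others, then give
\begin{equation}\label{eq:chi}
\Phi_N(p)-\E\,\Phi_N(p')\ge\frac14\,\E\chi,\qquad\text{where }\chi=\sum_{u\in U}\frac{(x'_u-x_u)^2}{x_u}.
\end{equation}

For $\theta\in\R^d$ write $\theta(u)=\sum_{i\in u}\theta_i$. Let $\Theta$ be the space of those $\theta$ for which $\theta(u)=0$ whenever $x_u>\frac1{2N}$, and for which $(\theta(u))_{u\in U}$ lies in the subspace given by Theorem \ref{th:spectral}. At most $2Nm$ blocks have frequency above $\frac1{2N}$, so $\Theta$ has codimension at most $KNm$. If $\theta\in\Theta$ and $p(a)>0$, then $\theta^Ta=\sum_{u\in\pi(a)\cap U}\theta(u)$. Hence, by the Cauchy--Schwarz inequality,
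\[
(\theta^T\Delta)^2=\Big(\sum_{u\in U}(x'_u-x_u)\theta(u)\Big)^2\le\chi\sum_{u\in U}x_u\theta(u)^2\le4\chi\;\theta^TM\theta .
\]
Let $P_N$ be the orthogonal projection of $V$ onto $M^{1/2}(\Theta\cap V)$. It does not depend on $p'$, and its kernel has dimension at most $KNm$. The last display shows that $\|P_NM^{-1/2}\Delta\|^2\le4\chi$. Together with \eqref{eq:chi}, this proves the stated inequality for $H=\sum_{k\ge1}2^{-k}P_{N_k}$.

To bound the trace, fix $1\le j\le\dim V$, and let $k\ge1$ be the least integer with $4^{-k}d<j$. The kernel of $P_{N_k}$ has dimension less than $j$. Thus the $j$-th smallest eigenvalue of $H$ is at least $2^{-k}\ge\frac12\sqrt{j/d}$, and $\tr H^{-1}\le\sum_{j=1}^d2\sqrt{d/j}\le4d$.
\end{proof}

\section{Bandit feedback.}\label{sec:bandit}
We prove the regret bound in a more general form, in which only the losses of whole actions need to be bounded.

\begin{theorem}\label{th:upper}
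Let $\cA\subset\{0,1\}^d$ satisfy $\|a\|_1\le m$ for all $a\in\cA$, and let $\cZ=\{z\in\R^d:\max_{a\in\cA}|a^Tz|\le1\}$. For every $n$ there is a strategy with bandit feedback such that, against every adversary playing in $\cZ$,
\[
R_n\le24\sqrt{\log(16eK)}\;\sqrt{mdn}.
\]
\end{theorem}

\begin{proof}
\emph{First step: reduction to a Bayesian problem.} After round $t$, the player privately draws a bit $Y_t$ with mean $\frac12+\frac16a_t^Tz_t\in[\frac13,\frac23]$, and discards the observed loss. A pure strategy maps each string $(Y_1,\ldots,Y_{t-1})$, $t\le n$, to an action. There are finitely many pure strategies, and each mixture of them is a strategy with bandit feedback.

Once the player's strategy is fixed, any adversary acts as a mixture of rules $\zeta$ that map $(a_1,\ldots,a_{t-1})$ to $z_t\in\cZ$. Consider the zero-sum game in which the opponent selects such a rule together with a comparator $\alpha\in\cA$, and receives $\E\sum_t(a_t-\alpha)^Tz_t$. The payoff is bounded and the player has finitely many pure strategies. By the minimax theorem, it is enough to achieve the claimed bound against each known, finitely supported distribution of $(\alpha,\zeta)$.

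Fix such a distribution. Write $\E_t$ for conditional expectation given $(a_s,Y_s)_{s<t}$, and let $p_t$ be the corresponding conditional law of $\alpha$. The player uses Thompson sampling, that is, she draws $a_t\sim p_t$ with fresh randomness. Conditionally on the past, $a_t$ is then independent of $(\alpha,z_t)$. We have $\E_tp_{t+1}=p_t$. Since all likelihoods lie in $[\frac13,\frac23]$, Bayes' formula also gives $p_{t+1}\le2p_t$.

\medskip\noindent
\emph{Second step: the regret of one round.} Apply Theorem \ref{th:curv} with $p=p_t$ and $p'=p_{t+1}$. Let $G=\E_t[\alpha(z_t-\E_tz_t)^T]$, a matrix whose range lies in $V$. Then
\[
r_t:=\E_t(a_t-\alpha)^Tz_t=-\tr G .
\]
Given the past and $a_t$, the bit $Y_t$ equals $1$ with probability $y=\frac12+\frac16a_t^T\E_tz_t$. By Bayes' formula, $\Delta=\frac{Ga_t}{6y}$ if $Y_t=1$, and $\Delta=-\frac{Ga_t}{6(1-y)}$ if $Y_t=0$. Therefore
\[
\E_t\,\Delta\Delta^T=\E_t\frac{Ga_ta_t^TG^T}{36\,y(1-y)}\succeq\frac19\,GMG^T .
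\]
The operator $B=M^{-1/2}GM^{1/2}$ on $V$ has the same trace as $G$, and Theorem \ref{th:curv} yields
\[
\Phi(p_t)-\E_t\Phi(p_{t+1})\ge\frac1{144}\tr(HBB^T).
\]
By the Cauchy--Schwarz inequality for the trace inner product,
\[
r_t^2=(\tr B)^2\le\tr(H^{-1})\,\tr(HBB^T)\le576\,d\,\big(\Phi(p_t)-\E_t\Phi(p_{t+1})\big).
\]

\noindent
\emph{Third step: summation.} Taking expectations and using \eqref{eq:range}, we obtain
\[
\E\sum_{t=1}^nr_t\le\Big(n\sum_{t=1}^n\E r_t^2\Big)^{1/2}\le24\sqrt{dn\,m\log(16eK)}.\qedhere
\]
\end{proof}

The upper bound of Theorem \ref{th:main} follows. Applying Theorem \ref{th:upper} to the losses $z_t/m$ gives $R_n\le Cm\sqrt{mdn}$. If $m>d/2$, we apply it instead to the actions $\one-a$, which have $\bar m$ ones, and to the losses
\[
z'_t=\frac1m\Big(\frac{\one^Tz_t}{\bar m}\,\one-z_t\Big),
\]
where $\one=(1,\ldots,1)^T$. Since $(\one-a)^Tz'_t=a^Tz_t/m$, this gives $R_n\le Cm\sqrt{\bar mdn}$. (A complementation reduction also appears in \cite{BCC26}.) Finally, $R_n\le\bar mn$ for every strategy, because an action has at most $\bar m$ ones outside any other action. The lower bound is proved in Appendix \ref{app:lower}.

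Our strategy is obtained from the minimax theorem, and our numerical constant is large. We do not know whether the same rate can be attained in polynomial time whenever linear optimization over $\cA$ is tractable.

\appendix

\section{Proof of Theorem \ref{th:spectral}.}\label{app:spectral}
We attach a vector $g_u$ to each $u\in U$ in such a way that a failure of the theorem forces much cancellation in $\sum_{u\in X}g_u$. We then show that a minimal set whose vectors are far from orthogonal has an expansion property, and that $X$ rarely contains such a set. Obtaining an expander from a set that is extremal for a slightly perturbed density is an idea of Koml\'os and Szemer\'edi \cite{KS96} in graph theory.

\begin{definition}\label{def:exp}
Let $(g_u)_{u\in U}$ be vectors in a Euclidean space, and let $\mu_u\ge1$, $u\in U$, be masses. Write $w(A)=\sum_{u\in A}g_u$ and $\mu(A)=\sum_{u\in A}\mu_u$, and let $c_0=1/192$. A set $S\subset U$ with $|S|\ge2$ is an \emph{expander} if
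\begin{align}
\|w(A)\|^2&\le\mu(A)&&\text{for all }A\subset S,\label{eq:E1}\\
|\ip{w(A)}{w(S\setminus A)}|&\ge c_0\,\mu(A)^{3/4}&&\text{for all }A\subset S\text{ with }\mu(A)\le\mu(S)/2.\label{eq:E2}
\end{align}
\end{definition}

The following count is proved in Appendix \ref{app:tech}.

\begin{lemma}\label{lem:count}
There is a numerical constant $K_1$ with the following property. Let $\rho_u\ge0$ satisfy $\sum_u\rho_ug_ug_u^T\preceq\sigma I$. For all $u_0\in U$, $s\ge2$ and $\Lambda\ge2$,
\[
\sum_S\ \prod_{u\in S\setminus\{u_0\}}\rho_u\le(\Lambda^{K_1}\sigma)^{s-1},
\]
where the sum is over the expanders $S\ni u_0$ with $|S|=s$ and $\mu(S)\le\Lambda s$.
\end{lemma}

\noindent\emph{First step: definitions.}

Let $\Lambda_j=2(j+2)^2$, let $\kappa=10^5\sum_{j\ge0}2^{-j}\Lambda_j^{K_1}$, and let $K_0=9\kappa$. Diagonalize the quadratic form $f\mapsto\E(\sum_{u\in X}f_u)^2$ with respect to the inner product $\sum_ux_uf_uf'_u$. Let $f^1,\ldots,f^r$ be the vectors of an orthonormal eigenbasis whose eigenvalues are less than $1/4$. We assume that $r>K_0N\,\E|X|$ and derive a contradiction.

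Set $g_u=(\kappa N)^{-1/2}(f^1_u,\ldots,f^r_u)^T$ and $\rho_u=Nx_u$. For $A\subset U$, let
\[
w(A)=\sum_{u\in A}g_u,\qquad q(A)=\sum_{u\in A}\|g_u\|^2,\qquad D(A)=\|w(A)\|^2-q(A).
\]
By construction,
\begin{equation}\label{eq:setup}
\sum_u\rho_ug_ug_u^T=\frac1\kappa I,\qquad \E q(X)=\frac r{\kappa N}>9\,\E|X|,\qquad\E\|w(X)\|^2<\frac14\E q(X).
\end{equation}
For an integer $j\ge0$, define
\[
\mu_j(A)=|A|+2^{-j}q(A),\qquad F_j(A)=\frac{j+2}{j+1}\,2^j\,h(\mu_j(A)),\qquad\text{where }h(t)=t-\tfrac12t^{3/4}.
\]
The index $j$ will adapt to the typical squared norm of the vectors in a set. Since $t/2\le h(t)\le t$ for $t\ge1$, we have
\begin{equation}\label{eq:F}
2^{j-1}\mu_j(A)\le F_j(A)\le2^{j+1}\mu_j(A).
\end{equation}
In particular, the minimum $F(A)=\min_jF_j(A)$ is attained, and $F(A)\ge q(A)/2$. For $\gamma\ge1/4$, call a set $S$ \emph{$\gamma$-critical} if $|D(S)|>\gamma F(S)$ and no proper subset of $S$ has this property. As $|D(S)|\le(|S|-1)q(S)$, a $\gamma$-critical set satisfies
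\begin{equation}\label{eq:size}
|S|-1>\gamma/2 .
\end{equation}

\noindent\emph{Second step: critical sets are expanders.}

Let $S$ be $\gamma$-critical, and choose $j$ with $F(S)=F_j(S)$. We claim that $\mu_j(S)\le\Lambda_j|S|$, and that $S$ is an expander for the vectors $g_u/\sqrt{12\gamma2^j}$ and the masses $\mu_j(\{u\})$.

Put $t_j=2^j|S|+q(S)$, so that $2^jh(\mu_j(S))=t_j-\frac122^{j/4}t_j^{3/4}$. This quantity increases by at most $2^j|S|$ when $j$ is replaced by $j+1$. Hence $F_j(S)\le F_{j+1}(S)$ implies
\[
\frac{j+2}{j+1}\,h(\mu_j(S))\le\frac{j+3}{j+2}\,\big(h(\mu_j(S))+|S|\big).
\]
It follows that $h(\mu_j(S))\le(j+1)(j+3)|S|$, and so $\mu_j(S)\le\Lambda_j|S|$.

Every proper subset $A$ of $S$ satisfies $|D(A)|\le\gamma F_j(A)$. By \eqref{eq:F},
\[
\|w(A)\|^2\le(1+2\gamma)2^j\mu_j(A)\le6\gamma2^j\mu_j(A).
\]
Cutting $S$ into two proper subsets, we also get $\|w(S)\|^2\le12\gamma2^j\mu_j(S)$. This proves \eqref{eq:E1} for the rescaled vectors.

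For $0<t\le t'$, concavity gives $(t+t')^{3/4}\le(t')^{3/4}+\frac34t^{3/4}$, and thus $h(t+t')-h(t)-h(t')\ge\frac18t^{3/4}$. If $A\subset S$ is nonempty and $\mu_j(A)\le\mu_j(S)/2$, we deduce that
\begin{align*}
2|\ip{w(A)}{w(S\setminus A)}|&=|D(S)-D(A)-D(S\setminus A)|\\
&\ge\gamma\big(F_j(S)-F_j(A)-F_j(S\setminus A)\big)\ge\frac{\gamma2^j}8\,\mu_j(A)^{3/4}.
\end{align*}
After rescaling, this is \eqref{eq:E2}.

\medskip\noindent\emph{Third step: critical sets are rare.}

For $i\ge0$, let $\gamma_i=2i+\frac14$, and let $X_i$ be the union of the $\gamma_i$-critical subsets of $X$. By \eqref{eq:size}, these subsets have at least $i+2$ elements. By \eqref{eq:setup}, Lemma \ref{lem:count} applies to the rescaled vectors of the second step with $\sigma=2^{-j}/\kappa$. A union bound and \eqref{eq:spread} give, for every $u\in U$,
\[
\P(u\in X_i)\le e\,x_u\sum_{l\ge i+1}\sum_{j\ge0}\Big(\frac{\Lambda_j^{K_1}}{2^j\kappa}\Big)^l\le e\,x_u\sum_{l\ge i+1}10^{-5l}\le10^{-4(i+1)}x_u .
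\]
Let $Q=\E\mu_0(X)=\E|X|+\E q(X)$. Multiplying by $\mu_0(\{u\})$ and summing over $u$, we obtain
\begin{equation}\label{eq:rare}
\E\mu_0(X_i)\le10^{-4(i+1)}Q .
\end{equation}

\noindent\emph{Fourth step: conclusion.}

Partition $X$ into sets $A_0,A_1,\ldots$ by placing $u$ in $A_i$ when $i$ is the least index with $u\notin X_i$. Such an index exists because $X_i$ is empty for large $i$. The set $A_i$ has no $\gamma_i$-critical subset, so $|D(A_i)|\le\gamma_iF(A_i)\le2\gamma_i\mu_0(A_i)$.

For $i=0$ this gives $\|w(A_0)\|^2\ge\frac12\mu_0(A_0)-|A_0|$. Since $\E|X|\le Q/10$ by \eqref{eq:setup}, inequality \eqref{eq:rare} yields
\[
\E\|w(A_0)\|^2\ge\Big(\frac{1-10^{-4}}2-\frac1{10}\Big)Q\ge0.36\,Q .
\]
For $i\ge1$ we have $A_i\subset X_{i-1}$ and $1+2\gamma_i\le6i$, so $\E\|w(A_i)\|^2\le6i\,10^{-4i}Q$. By the triangle inequality in $L^2$,
\[
\big(\E\|w(X)\|^2\big)^{1/2}\ge\Big(0.6-\sum_{i\ge1}\sqrt{6i}\;10^{-2i}\Big)\sqrt Q\ge\frac12\sqrt Q .
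\]
This contradicts the last inequality in \eqref{eq:setup}.\qed

\section{Proof of the lower bound in Theorem \ref{th:main}.}\label{app:lower}
We use the parallel games of \cite{ABL14}, with a noise term shared by all coordinates as in \cite{CHK17}.

\medskip\noindent\emph{First step: the adversaries.}

Let $L=\lfloor d/\bar m\rfloor\ge2$, let $\tau=\lceil\frac{3n}{2L}\rceil$, and let $\epsilon=\min\big(\frac12,\frac m{42\sqrt\tau}\big)$. Arrange $\bar mL$ of the coordinates in an $\bar m\times L$ array. For $I\in\{1,\ldots,L\}^{\bar m}$, let $e_I\in\{0,1\}^d$ indicate the cells $(i,I_i)$. Draw $J$ uniformly from $\{1,\ldots,L\}^{\bar m}$. Independently, draw i.i.d.\ variables $\xi_t$ with density $f(y)=96\min(y,\frac12-y)^2$ on $[0,\frac12]$.

If $m\le d/2$, take the actions $e_I$ and the losses $z_t=(\xi_t+\epsilon)\one-\epsilon e_J$. Otherwise, take the actions $\one-e_I$ and the losses $z_t=\xi_t\one+\epsilon e_J$. In both cases $z_t\in[0,1]^d$, and the action indexed by $I$ costs
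\[
m\xi_t+\epsilon\,|\{i:I_i\ne J_i\}| .
\]
Let $n_i$ count the rounds in which the player's choice satisfies $I_i=J_i$. Her worst-case regret over fixed loss sequences is at least $\epsilon\sum_i\E(n-n_i)$.

\medskip\noindent\emph{Second step: change of measure.}

Fix $i$, and let $\P_J$ be the law of the actions and observations given $J$. Let $\P_J^0$ be their law when $\epsilon$ is added to the observation in every round with $I_i=J_i$. This law does not depend on $J_i$. Hence the mean of $n_i$ under $\P^0_J$, averaged over $J$, is $n/L$. By Markov's inequality, the average of $\P^0_J(n_i\ge\tau)$ is at most $2/3$.

Let $\P'_J$ be defined like $\P_J^0$, except that nothing is added in the first $\tau$ rounds with $I_i=J_i$. Then $\P'_J(n_i\ge\tau)=\P_J(n_i\ge\tau)$. Since $\int((\sqrt f)')^2=48$, the Hellinger affinity of $f$ and its translate by $\epsilon/m$ satisfies
\[
\int\sqrt{f(y)f(y-\epsilon/m)}\,dy\ge1-24\epsilon^2/m^2 .
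\]
Along any history, the conditional laws of the observation under $\P'_J$ and $\P_J^0$ differ in at most $\tau$ rounds. By backward induction on the rounds, the affinity of these two measures is at least $(1-24\epsilon^2/m^2)^\tau\ge1-24\tau\epsilon^2/m^2$. Their total variation distance is therefore at most $\sqrt{48\tau}\,\epsilon/m\le1/6$.

Thus $n_i<\tau$ with probability at least $1/6$, and on this event $n_i\le3n/4$. The regret is at least $\bar m\epsilon n/24$. If $\tau=1$, then $\epsilon\ge1/42$. Otherwise $\tau\le3n/L\le6\bar mn/d$. In both cases the claimed bound follows.\qed

\section{Technical lemmas.}\label{app:tech}
We use the notation of Definition \ref{def:exp}. To count expanders, we show that their elements can be listed so that each one is correlated with a vector built from earlier ones. Locating most of a set from a small sample of it is the principle of the container arguments of Kleitman and Winston \cite{KW82} and Sapozhenko \cite{Sap87}. We apply it at a geometric sequence of sampling rates. Let
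\[
\lambda=\frac{21}{20},\qquad\delta_k=\frac{c_0}{4\lambda^{2k}},\qquad y_k(T)=\sum_{v\in T}\frac{g_v}{\min(\lambda^k,\mu_v)} .
\]
If $T$ is a subset of an expander $S$, then $y_k(T)$ is a convex combination of vectors $w(A)$ with $A\subset S$. Hence $\|y_k(T)\|^2\le\mu(S)$ by \eqref{eq:E1}.

\begin{lemma}\label{lem:list}
Let $S$ be an expander, let $u_0\in S$, and let $L$ be the least integer with $\lambda^L>\mu(S)/2$. There are sets $S=S_0\supset S_1\supset\cdots\supset S_{L+1}=\{u_0\}$, subsets $T_k\subset S_{k+1}$, and an ordering of $S$ in which every $S_k$ is an initial segment, such that:
\begin{itemize}
\item[(i)] $|S_k|\le C\mu(S)\lambda^{-k/2}$ for $0\le k\le L+1$;
\item[(ii)] each $u\in S_k\setminus S_{k+1}$ satisfies either $|\ip{g_u}{y_k(T_k)}|\ge\delta_k$, or $|\ip{g_u}{g_v}|\ge\delta_k$ for some $v$ that precedes $u$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $c_1=c_0^2/12$. For $0\le k\le L$, let $\Gamma_k$ be the graph on $S$ that joins distinct $u,v$ when $|\ip{g_u}{g_v}|\ge\delta_k$. Call a path in $\Gamma_k$ \emph{short} if it has at most $3\lambda^{k/2}/c_1$ vertices. A single vertex counts as a path.

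\medskip\noindent\emph{First step: growth of balls.} Fix $k$ and $u\in S$. Let $B_r$ be the ball of radius $r$ around $u$ in $\Gamma_k$, and let $t=\min(\lambda^k,\mu(S)/2)$. We claim that, for some $r\le\lambda^{k/2}/c_1$, one of the following holds:
\begin{itemize}
\item[(a)] $\mu(B_r)>t$;
\item[(b)] $\mu(B_r)\le t$ and $|\ip{w(B_r)}{w(S\setminus B_{r+1})}|\ge c_0/2$.
\end{itemize}
Indeed, if both fail at $r$, then \eqref{eq:E2}, the bound $\mu(B_r)\ge1$, and \eqref{eq:E1} give
\[
\frac{c_0}2\mu(B_r)^{3/4}\le|\ip{w(B_r)}{w(B_{r+1}\setminus B_r)}|\le\sqrt{\mu(B_r)\,\mu(B_{r+1}\setminus B_r)} .
\]
Thus $\mu(B_{r+1})\ge\mu(B_r)+3c_1\sqrt{\mu(B_r)}$, and so $\sqrt{\mu(B_{r+1})}\ge\sqrt{\mu(B_r)}+c_1$. If both alternatives fail at $0,\ldots,r-1$, then $\sqrt t\ge\sqrt{\mu(B_{r-1})}\ge1+(r-1)c_1\ge rc_1$. This proves the claim.

For $k=L$, alternative (b) is impossible, since the inner product there is at most $\delta_L\mu(S)^2/4<c_0/2$ in absolute value. Every ball of radius $\lambda^{L/2}/c_1$ in $\Gamma_L$ therefore carries more than half of the mass of $S$, and any two such balls meet. Hence every vertex is joined to $u_0$ by a short path in $\Gamma_L$.

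\medskip\noindent\emph{Second step: sampling.} Let $k<L$, so that $t=\lambda^k$. Say that $T\subset S$ \emph{serves} $u$ if a short path in $\Gamma_k$ leads to $u$ from a vertex $v$ such that $v\in T$ or $|\ip{g_v}{y_k(T)}|\ge\delta_k$. Draw $T$ by including each $v\in S$ independently with probability $\min(1,\mu_v/t)$. Then $\E|T|\le\mu(S)\lambda^{-k}$. We claim that each $u$ is served with probability at least $1/11$.

In case (a), $T$ meets $B_r$ with probability at least $1-1/e$, which suffices. In case (b), consider
\[
Z=\sum_{v\in T\setminus B_{r+1}}\frac{\ip{w(B_r)}{g_v}}{\min(t,\mu_v)} .
\]
Its mean is $b=\ip{w(B_r)}{w(S\setminus B_{r+1})}/t$, so $|b|\ge c_0/(2t)=2t\delta_k$. No edge joins $B_r$ to $S\setminus B_{r+1}$, and $|B_r|\le t$. Hence $Z-b$ is a sum of independent centered variables, each bounded in absolute value by $t\delta_k\le|b|$. If $\nu$ denotes its variance, then $|\E(Z-b)^3|\le|b|\nu$ and $\E(Z-b)^4\le3\nu^2+b^2\nu$. Consequently,
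\[
\E Z^4\le b^4+11b^2\nu+3\nu^2\le6(\E Z^2)^2 .
\]
By the Paley--Zygmund inequality applied to $Z^2$, we have $|Z|\ge|b|/2\ge t\delta_k$ with probability at least $\frac9{16}\cdot\frac16>\frac1{11}$. On this event $u$ is served. This is clear if $T$ meets $B_{r+1}$. Otherwise $Z=\sum_{v\in B_r}\ip{g_v}{y_k(T)}$, and one of these at most $t$ terms has absolute value at least $\delta_k$.

\medskip\noindent\emph{Third step: construction of the list.} We define sets $W_0,\ldots,W_L$ with $|W_k|\le24\mu(S)\lambda^{-k}$, starting from $W_0=S$. For $k<L$, the set $W_{k+1}$ consists of a set $T_k$ and of the elements of $W_k$ that $T_k$ does not serve. By the second step, $T_k$ can be chosen so that
\[
|W_{k+1}|\le\mu(S)\lambda^{-k}+\tfrac{10}{11}|W_k|\le\tfrac{251}{11}\,\mu(S)\lambda^{-k}\le24\mu(S)\lambda^{-k-1}.
\]
For each element of $W_k$ served by $T_k$, fix a short path witnessing this. For each element of $W_L$, fix a short path in $\Gamma_L$ that leads to it from $u_0$. Set $T_L=\emptyset$.

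Begin the list with $u_0$. For $k=L,L-1,\ldots,0$, run through each of the paths fixed at level $k$, from its start, and append the vertices not yet listed. Let $S_k$ be the set listed at the end of level $k$. By downward induction, $W_k\subset S_k$. In particular $S_0=S$, and $T_k\subset W_{k+1}\subset S_{k+1}$ for $k<L$.

The start $v$ of a path at level $k$ is either already listed or satisfies $|\ip{g_v}{y_k(T_k)}|\ge\delta_k$. Each later vertex of the path is adjacent in $\Gamma_k$ to a listed one. This proves (ii). Finally,
\[
|S_k|\le1+\sum_{l=k}^L\frac{3\lambda^{l/2}}{c_1}|W_l|\le1+\frac{72\,\mu(S)}{c_1}\sum_{l\ge k}\lambda^{-l/2},
\]
and (i) follows because $\lambda^{L+1}\le\mu(S)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:count}]
Let $S$ be one of the expanders in the sum, and apply Lemma \ref{lem:list}. Define the level of $u\in S$ as the largest $k$ with $u\in S_k$. The levels sum to
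\[
\sum_{k=1}^{L+1}|S_k|\le s\sum_{k\ge1}\min\big(1,C\Lambda\lambda^{-k/2}\big)\le J,
\]
where $J$ is an integer that depends only on $s$ and $\Lambda$ and satisfies $J\le Cs\log\Lambda$.

We record the structure of the list in a \emph{pattern} on the indices $0,\ldots,s-1$. A pattern consists of:
\begin{itemize}
\item integers $\ell_0,\ldots,\ell_{s-1}\ge0$ with sum at most $J$ (at most $2^{J+s}$ choices);
\item sets $I_k\subset\{i:\ell_i>k\}$ for $k\ge0$ (at most $2^J$ choices);
\item integers $b_0,\ldots,b_{s-1}\ge1$ with sum at most $2\Lambda s$ (at most $(2e\Lambda)^s$ choices);
\item a map $f:\{1,\ldots,s-1\}\to\{0,\ldots,s-1\}\cup\{*\}$.
\end{itemize}
We require that the indices admit an ordering, beginning with $0$, in which each $i\ge1$ comes after $f(i)$ if $f(i)\ne*$, and after all of $I_{\ell_i}$ if $f(i)=*$. Put $b_*=\Lambda s$. Given a tuple $(u_1,\ldots,u_{s-1})\in U^{s-1}$, define for $i\ge1$
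\[
\psi_i=g_{u_{f(i)}}\ \text{ if }f(i)\ne*,\qquad \psi_i=\sum_{j\in I_{\ell_i}}\frac{g_{u_j}}{\min(\lambda^{\ell_i},\mu_{u_j})}\ \text{ if }f(i)=* .
\]
The tuple \emph{fits} the pattern if $\|\psi_i\|^2\le b_{f(i)}$ and $|\ip{g_{u_i}}{\psi_i}|\ge\delta_{\ell_i}$ for all $i\ge1$.

Each of the $(s-1)!$ enumerations of $S\setminus\{u_0\}$ fits some pattern. Indeed, let $\ell_i$ be the level of $u_i$, let $I_k$ be the set of indices of the elements of $T_k$ (empty for $k>L$), and let $b_i=\lceil\mu_{u_i}\rceil$. Take $f$ and the ordering from Lemma \ref{lem:list}(ii). The norm conditions hold because $\|g_u\|^2\le\mu_u$ on $S$ and $\|y_k(T_k)\|^2\le\mu(S)\le\Lambda s$.

Now fix a pattern. For any vector $\psi$ and any $\delta>0$, the assumption on $\rho$ gives
\[
\sum_{u:\,|\ip{g_u}{\psi}|\ge\delta}\rho_u\le\frac{\sigma\|\psi\|^2}{\delta^2}.
\]
The vector $\psi_i$ depends only on entries whose indices precede $i$ in the ordering of the pattern. Summing over the entries one at a time, in the reverse of that ordering, we find
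\[
\sum_{\text{fitting tuples}}\ \prod_{i=1}^{s-1}\rho_{u_i}\le\prod_{i=1}^{s-1}\frac{\sigma\,b_{f(i)}}{\delta_{\ell_i}^2}\le\lambda^{4J}\Big(\frac{16\sigma}{c_0^2}\Big)^{s-1}\prod_{i=1}^{s-1}b_{f(i)} .
\]
The sum of $\prod_ib_{f(i)}$ over all maps $f$ is at most $(3\Lambda s)^{s-1}$. Summing also over the other components of the pattern, we conclude that
\[
(s-1)!\,\sum_S\ \prod_{u\in S\setminus\{u_0\}}\rho_u\le2^{2J+s}\,(2e\Lambda)^s\,\lambda^{4J}\Big(\frac{48\Lambda s\sigma}{c_0^2}\Big)^{s-1}.
\]
Since $s^{s-1}/(s-1)!\le e^s$, $J\le Cs\log\Lambda$ and $\Lambda\ge2$, the sum over $S$ is at most $\Lambda^{Cs}\sigma^{s-1}$. The lemma follows from $s\le2(s-1)$.
\end{proof}

\end{document}
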